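# Counter-Adversarial Learning Against a Multistable Unscented Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse unscented Kalman filter (IUKF) runs its own copy of the adversary's covariance recursion, using assumed values of the initial covariance and the scaling parameter $\kappa$. We ask whether errors in these assumptions become harmless with time. We answer this for the phase sensor on which the IUKF was first tested, with linear dynamics of any dimension. Let $\rho$ be the signal-to-noise ratio and $D$ the phase diffusion constant. The forward covariance has infinitely many stable equilibria, with gains of alternating sign, if $0<\rho D<4$, and only finitely many if $\rho D>4$. In frequency demodulation, the recursion contains infinitely many asymptotic copies of the logistic map. These trap open sets of initial covariances if $\rho D<9$ and null sets if $\rho D>9$. Finally, two arbitrarily close values of $\kappa$ can share a stable equilibrium and give the defender identically distributed data while producing antipodal phase estimates. No inverse filter then beats a random guess under both values.

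## I. Introduction

A target that is being tracked can anticipate its tracker only if it knows what the tracker believes. Inverse filtering formalizes this task: a *defender* uses its own states and noisy observations of an *adversary's* actions to estimate the adversary's estimate [1]. For an adversary that runs an unscented Kalman filter (UKF) [2], Singh, Mishra and Chattopadhyay introduced the inverse UKF (IUKF) [3], which is developed further in [4], [5].

The IUKF never sees the adversary's covariance. It recomputes this matrix from an assumed initial value and an assumed scaling parameter $\kappa$. In the frequency modulation (FM) experiment of [3], a wrong $\kappa$ is reported to do no harm. For a Kalman filter, a wrong initial covariance is indeed forgotten, because the Riccati recursion contracts under standard conditions [6], [7]. The stability theorems for the UKF [8], [9] and the IUKF [3]–[5] bound a mean-squared error. They do not determine whether two copies of the covariance recursion approach each other.

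It is known that sigma-point filters can perform poorly on angular data [10]. Kurz, Gilitschenski and Hanebeck [11, Sec. 4] observed that, at certain variances, the sigma points wrap onto the same point of the circle. That one-step degeneracy is the mechanism behind our results. To our knowledge, its effect on the long-time covariance dynamics has not been determined. Chaos is also known in digital phase-locked loops [12], where it concerns the phase error at a prescribed gain.

In this paper, we determine when the degeneracy creates infinitely many attractors. We first give a stability test for equilibria that holds in every dimension (Theorem 1). We then find the sharp thresholds for infinitely many stable equilibria (Theorem 2) and for infinitely many trapping regions (Theorem 3). Neither threshold depends on $\kappa$. Finally, we show that an arbitrarily small uncertainty in $\kappa$ can defeat every inverse filter (Theorem 4).

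Throughout, $e_1$ is the first coordinate vector, $\sqrt P$ is the lower triangular Cholesky factor of $P$, and $\operatorname{sinc}s=(\sin s)/s$. A matrix is *Schur* if its spectral radius is less than one. "Null" and "almost every" refer to Lebesgue measure on symmetric matrices.

## II. System Model

The defender's state $x_k\in\mathbb R^{n_x}$ has the phase $\theta_k$ as its first component. The state, the adversary's observation and the defender's observation are

$$
x_{k+1}=Fx_k+w_k,\qquad
y_k=\alpha\begin{bmatrix}\sin\theta_k\\ \cos\theta_k\end{bmatrix}+v_k,\qquad
a_k=g(\hat x_k)+\epsilon_k .
$$

Here $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,rI_2)$ and $\epsilon_k$ are independent white Gaussian noises, independent of the initial conditions. The adversary's estimate is $\hat x_k$, with phase $\hat\theta_k$. Put $\rho=\alpha^2/r>0$. We always assume the following.

**C1.** $(F,Q^{1/2})$ is controllable and $(e_1^T,F)$ is detectable.

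The FM demodulator of [3] has this form after its two coordinates are exchanged. Proposition 1 treats the original ordering.

**Forward UKF:** The adversary uses the filter of [3], with $\kappa\ge0$ and $c=n_x+\kappa$. Given a mean $\hat x$ and a covariance $P$, the sigma points are $\hat x$, with weight $\kappa/c$, and $\hat x\pm\sqrt c\,[\sqrt P]_{(:,i)}$, with weights $1/(2c)$. They are regenerated before the measurement update. Write $P_k\succ0$ for the predicted covariance $\Sigma_{k|k-1}$. For $P\succ0$, define

$$
p=[P]_{1,1},\qquad s=\sqrt{cp},\qquad J(p)=\rho\operatorname{sinc}^2s,\qquad
G(P)=\frac{\rho\operatorname{sinc}s}{1+pJ(p)}\,Pe_1 .
$$

The Riccati map for a linear phase measurement of precision $j$ is

$$
\mathcal R_j(P)=F\Big(P-\frac{j\,Pe_1e_1^TP}{1+jp}\Big)F^T+Q .
$$

**Lemma 1.** *With $\tau_k=[\cos\hat\theta_{k|k-1},\,-\sin\hat\theta_{k|k-1}]^T$, the forward UKF is*

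$$
P_{k+1}=\Psi(P_k):=\mathcal R_{J(p_k)}(P_k),\qquad
\hat x_k=F\hat x_{k-1}+G(P_k)\,\tau_k^Ty_k/\alpha. \tag{1}
$$

*Moreover, $\tau_k^Ty_k/\alpha=\sin(\theta_k-\hat\theta_{k|k-1})+\nu_k$, where the $\nu_k$ are independent $\mathcal N(0,1/\rho)$ variables, independent of the states.*

*Proof.* See Appendix I. ∎

The UKF is therefore a phase-locked loop whose gain is generated by the autonomous map $\Psi$. It ignores its measurement when $p$ equals one of the *levels*

$$N_\ell=\ell^2\pi^2/c,\qquad \ell=1,2,\dots$$

**Inverse UKF:** The IUKF evaluates the forward covariance recursion at its own estimates. Since $\Psi$ does not involve the estimate, the defender's copy is exactly an orbit of $\Psi$, with the assumed $\kappa$ and the assumed initial value.

**Remark 1.** The extended Kalman filter (EKF) is (1) with $\operatorname{sinc}s$ replaced by $1$. Its covariance converges to a single limit from every initial value, so none of the multistability below occurs for it.

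## III. Stability Guarantees and Their Limits

We study the forward covariance first and then draw the consequences for the defender.

**Definition 1.** An *equilibrium* is a matrix $P\succ0$ with $\Psi(P)=P$. It is *exponentially stable* if the derivative of $\Psi$ at $P$ is Schur.

**Forward UKF:** Put $j=J(p)$ and $\gamma=p^2J'(p)$. Direct calculation gives

$$
jp=\frac\rho c\sin^2s,\qquad
\gamma=\frac\rho c\,s\sin s\cos s-jp,\qquad
\frac\rho c\,s\,|\sin s|=\sqrt{\rho jp^2}. \tag{2}
$$

**Theorem 1 (Stability test).** *An equilibrium with $j>0$ is exponentially stable if*

$$0\le\gamma<\tfrac12\big(1+\sqrt{1+jp}\big)^2 .$$

*In particular, $0\le\gamma\le2$ suffices.*

*Proof.* See Appendix II. ∎

The test uses only one entry of the equilibrium, whatever $F$, $Q$ and $n_x$ are. To count the stable equilibria, let

$$S(\omega)=\big\|e_1^T(e^{\mathrm i\omega}I-F)^{-1}Q^{1/2}\big\|_2^2 .$$

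For each eigenvalue $\zeta$ of $F$ on the unit circle, set $D_\zeta=\lim_{e^{\mathrm i\omega}\to\zeta}|e^{\mathrm i\omega}-\zeta|^2S(\omega)$. By C1, $D_\zeta$ is positive, and it is finite exactly when $\zeta$ is simple. Define the *phase diffusion constant*

$$D=\Big(\sum_{|\zeta|=1}\sqrt{D_\zeta}\Big)^2$$

if the spectral radius of $F$ is at most one, and $D=\infty$ otherwise. Thus $D=0$ exactly when $F$ is Schur. For a scalar random walk, $D=Q$.

**Theorem 2 (Threshold for stable equilibria).**

*(i) If $0<\rho D<4$, then for every large $\ell$ there is an exponentially stable equilibrium $P^{(\ell)}$. As $\ell\to\infty$,*

$$
[P^{(\ell)}]_{1,1}=N_\ell+2\sqrt{D/\rho}+o(1),\qquad
[G(P^{(\ell)})]_1=(-1)^\ell\sqrt{\rho D}+o(1).
$$

*(ii) If $D=0$ or $4<\rho D\le\infty$, then only finitely many equilibria are Lyapunov stable.*

*Proof.* See Appendix II. ∎

**Remark 2.** In (i), the reported variance grows like $\ell^2$, while the magnitude of the phase gain tends to a nonzero constant. At odd levels, the filter corrects its phase in the wrong direction.

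Beyond $\rho D=4$, other attractors can replace the equilibria. We describe them when the phase integrates a stable message.

**C2.** $F=\begin{bmatrix}1&b^T\\0&A\end{bmatrix}$, where $A$ is Schur and invertible. The case $n_x=1$, $F=1$ is allowed.

Under C2, $D=\chi^TQ\chi$, where $\chi^T=[1,\ b^T(I-A)^{-1}]$.

**Theorem 3 (Threshold for trapping).** *Under C2, there are constants $U$ and $\ell_0$ with the following properties.*

*(i) Every orbit of $\Psi$ is bounded. Either $p_k<N_{\ell_0}$ for all large $k$, or the orbit is trapped at a level $\ell\ge\ell_0$, meaning that $|p_k-N_\ell|\le U$ for all large $k$.*

*(ii) If $\rho D<9$, every level $\ell\ge\ell_0$ traps a nonempty open set of initial covariances $P_1$. Each hyperbolic attracting cycle of the logistic map*

$$x\mapsto\mu x(1-x),\qquad \mu=1+\sqrt{\rho D},$$

*gives an attracting cycle of $\Psi$, of the same period, at every sufficiently high level.*

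*(iii) If $\rho D>9$, the levels $\ell\ge\ell_0$ trap only a null set. There is then a constant $\bar\sigma$ such that $\limsup_k\|P_k\|\le\bar\sigma$ for almost every $P_1$.*

*Proof.* See Appendix III. ∎

**Remark 3.** The classical bifurcation values $\mu=3$, $1+\sqrt6$ and $1+\sqrt8$ of the logistic map (see [13]) become $\rho D=4$, $6$ and $8$. Hence infinitely many attracting 2-cycles coexist for $4<\rho D<6$, and infinitely many attracting 3-cycles coexist for $\rho D$ slightly above $8$.

The Cholesky factor depends on the order of the coordinates, and we prove the sharp constants only with the phase first. The multistability itself also occurs in the ordering of [3].

**Proposition 1.** *Assume C2 with $n_x=2$, and compute the Cholesky factor with the phase listed second. For every sufficiently small $\rho$ and all large $\ell$, there is a forward-invariant set of covariances, with nonempty interior, on which the phase variance $p$ satisfies $1\le(p-N_\ell)\sqrt{\rho/D}\le3$ and the phase gain has sign $(-1)^\ell$.*

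*Proof.* See Appendix III. ∎

**Inverse UKF:** By Theorem 2(i), a defender with the correct $\kappa$ and a wrong initial covariance can use a gain of the wrong sign forever. We now show that uncertainty in $\kappa$ alone can cause an error that no inverse filter can repair. We use the following conditions.

**C3.** $Fe_1=e_1$, and $g(x+\pi e_1)=g(x)$ for all $x$.

**C4.** $\hat\theta_0$ is uniform on $[-\pi,\pi]$ and independent of the other initial data and the noises.

These conditions reflect the FM experiment of [3], where the action depends only on the estimated message and the initial phase estimate is uniform. For an estimate $\vartheta_k$ of $\hat\theta_k$, define

$$\mathcal E_k(\kappa)=\mathbb E_\kappa\big|e^{\mathrm i\vartheta_k}-e^{\mathrm i\hat\theta_k}\big|^2\in[0,4],$$

where $\kappa$ is the adversary's true parameter. A uniformly random guess has error $2$.

**Theorem 4 (Indistinguishable adversaries).** *Assume C3, C4 and $0<\rho D<4$. For every large $\ell$, there is $\kappa_\ell=\kappa+2c/\ell+o(1/\ell)$ such that $P^{(\ell)}$ is an exponentially stable equilibrium for both $\kappa$ and $\kappa_\ell$. Let $P_1=P^{(\ell)}$.*

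*(i) The record $\{x_k,a_k\}_k$ has the same law under $\kappa$ and $\kappa_\ell$. Every estimate computed from this record, causal or not, satisfies*

$$\mathcal E_k(\kappa)+\mathcal E_k(\kappa_\ell)=4\qquad\text{for all }k.$$

*(ii) Let $n_x=1$, and fix $\rho D\in(0,4)$ and $\varepsilon>0$. If $D$ is small enough, then for all large $\ell$ the estimate $\vartheta_k=\theta_k+\ell\pi$ satisfies $\limsup_k\mathcal E_k(\kappa)<\varepsilon$.*

*Proof.* See Appendix IV. ∎

**Remark 4.** Part (i) applies to the IUKF with any tuning, even when it is given the adversary's exact covariance at every step. By (ii), a defender who knows $\kappa$ can be almost exactly right, and an arbitrarily small change in $\kappa$ makes the same defender almost maximally wrong. This does not contradict [3, Theorem 2], which assumes a bounded state-transition function and asserts only bounded error.

## IV. Numerical Examples

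The values below are evaluated from the formulas above. No simulation is involved.

**Random-walk phase:** The effect is already present at the lowest levels. Take $n_x=1$ and $F=1$, with $\rho=2$, $Q=0.01$ and $\Sigma_0=10$, so that $p_1=10.01$. Let the adversary use $c=3$ while the defender assumes $c=4$. These numerical values are borrowed from the FM experiment of [3].

In this case $\Psi'(p)=(1-\gamma)/(1+jp)^2$. For $c=3$, the maximum of $\gamma$ over $\pi\le s\le2\pi$ is about $0.986$, attained at the root $s\approx3.863$ of $\tan2s=2s$. So $\Psi$ is increasing on $[N_1,10.01]$, and evaluation at the endpoints shows that it maps this interval into itself. For $c=4$, the same holds on $[N_2,10.02]$, where $N_2=\pi^2$ and $\gamma<0.16$. Both orbits therefore converge monotonically.

| Recursion | Limiting variance | Limiting gain |
|---|---|---|
| Adversary's UKF, $c=3$ | $3.430$ | $-0.141$ |
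| Defender's copy, $c=4$ | $10.011$ | $+0.141$ |
| EKF | $0.076$ | $+0.132$ |

The adversary's gain and the defender's copy of it have opposite signs at every step.

**FM demodulation:** For the matrices printed in [3], $A=e^{-\pi/800}$, $b=-100A-1$ and $Q=0.01\,[-100,1]^T[-100,1]$. Thus $D=0.01\,(101/(1-A))^2$ and $\rho D\approx1.3\times10^7$. That experiment lies far outside the regime of Theorem 4, in which the phase diffuses slowly from one sample to the next.

## V. Summary

For a phase sensor, the number $\rho D$ decides whether the UKF covariance has infinitely many stable equilibria, with threshold $4$. For an integrated message, it also decides whether infinitely many levels trap open sets, with threshold $9$. We have not settled the two critical values themselves. When $0<\rho D<4$, the defender's assumed initial covariance need not be forgotten, and an arbitrarily small uncertainty in $\kappa$ can make the adversary's phase estimate impossible to recover.

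## Appendix I: Proof of Lemma 1

The time update is exact because the dynamics are linear. For the measurement update, let $\hat\theta$ be the predicted phase, and put $\tau=[\cos\hat\theta,-\sin\hat\theta]^T$ and $\tau_\perp=[\sin\hat\theta,\cos\hat\theta]^T$. Let $s_i$ be $\sqrt c$ times the phase entry of the $i$-th column of $\sqrt P$, and define $[q]_i=(\sin s_i)/\sqrt c$.

The central sigma point is mapped to $\alpha\tau_\perp$, and the $i$-th pair to $\alpha(\tau_\perp\cos s_i\pm\tau\sin s_i)$. Summing over pairs, the predicted observation and its covariances satisfy

$$\tau^T\hat y=0,\qquad \Sigma^{xy}=\alpha\sqrt P\,q\,\tau^T,\qquad \Sigma^y\tau=r(1+\rho\|q\|^2)\tau .$$

Also $\Sigma^y\succeq rI$, because the weights are nonnegative. The gain $\Sigma^{xy}(\Sigma^y)^{-1}$ therefore gives the updates

$$
\hat x^+=\hat x+\frac{\rho\sqrt P\,q}{1+\rho\|q\|^2}\,\frac{\tau^Ty}{\alpha},\qquad
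P^+=P-\frac{\rho\,(\sqrt P q)(\sqrt Pq)^T}{1+\rho\|q\|^2}. \tag{3}
$$

These hold for any ordering of the coordinates. With the phase first, $s_1=s$ and all other $s_i$ vanish. Then $\sqrt Pq=(\operatorname{sinc}s)Pe_1$ and $\rho\|q\|^2=pJ(p)$, which gives (1).

Finally, $\nu_k=\tau_k^Tv_k/\alpha$. The unit vector $\tau_k$ is determined by the past, and $v_k$ is isotropic. So $\nu_k$ has law $\mathcal N(0,1/\rho)$ conditionally on the states and the past. ∎

## Appendix II: Proofs of Theorems 1 and 2

### A. The linear Riccati equation

We use the following standard facts [6, Ch. 4]. Under C1 and for $j>0$, the map $\mathcal R_j$ has a unique positive semidefinite fixed point $P(j)$. It is positive definite and nonincreasing in $j$. Put

$$p=p(j)=[P(j)]_{1,1},\qquad d=\frac{jFP(j)e_1}{1+jp},\qquad \Phi=F-de_1^T .$$

Then $\Phi$ is Schur, and the return-difference identity holds:

$$
|W(e^{\mathrm i\omega})|^2=\frac{1+jp}{1+jS(\omega)},\qquad W(z):=\frac{\det(I-zF)}{\det(I-z\Phi)} . \tag{4}
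$$

The use of such identities to obtain robustness properties goes back to Kalman [14].

Define $\eta_t=e_1^T\Phi^{t-1}d/(jp)$ for $t\ge1$. The matrix determinant lemma gives

$$W(z)=1-jp\sum_{t\ge1}\eta_tz^t,\qquad |z|\le1. \tag{5}$$

Jensen's formula applied to (4) gives

$$
\log(1+jp(j))=2\sum_{|\zeta|>1}\log|\zeta|+\Lambda(j),\qquad
\Lambda(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+jS)\,d\omega, \tag{6}
$$

where the sum is over eigenvalues of $F$, with multiplicity. Hence $p(j)$ is real analytic on $(0,\infty)$, the product $jp(j)$ is strictly increasing, and $\Lambda(j)\to0$ as $j\downarrow0$.

Suppose that the spectral radius of $F$ equals one. We claim that, as $j\downarrow0$,

$$jp\to0,\qquad \Lambda(j)/\sqrt j\to\sqrt D,\qquad jp^2\to D,\qquad p\to\infty. \tag{7}$$

Closed sets avoiding the poles of $S$ contribute $O(j)$ to $\Lambda$. For fixed $C,\delta>0$,

$$\frac1{2\pi}\int_{-\delta}^{\delta}\log(1+jC/\omega^2)\,d\omega=\sqrt{jC}+O(j).$$

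Near a pole $\zeta=e^{\mathrm i\omega_\zeta}$, compare $S$ with $C/(\omega-\omega_\zeta)^2$, for $C<D_\zeta$ and, when $D_\zeta$ is finite, for $C>D_\zeta$. This proves the second limit in (7). The others follow from $jp=e^{\Lambda}-1$.

### B. The characteristic equation

The equilibria with $j>0$ are exactly the matrices $P(j)$ for which $j=J(p(j))$. At such a matrix, $\partial_j\mathcal R_j=-dd^T/j^2$. The derivative of $\Psi$ is therefore

$$X\longmapsto\Phi X\Phi^T-\frac{\gamma}{(jp)^2}\,[X]_{1,1}\,dd^T .$$

For $0<|z|\le1$, the equation $z^{-1}X-\Phi X\Phi^T=dd^T$ has the unique solution

$$X_z=\sum_{t\ge1}z^t\,\Phi^{t-1}dd^T(\Phi^T)^{t-1}.$$

An eigenvector with eigenvalue $1/z$ must thus be a multiple of $X_z$. Substituting $X_z$ shows that $1/z$ is an eigenvalue if and only if

$$1+\gamma H(z)=0,\qquad H(z):=\sum_{t\ge1}\eta_t^2z^t . \tag{8}$$

### C. Proof of Theorem 1

Extend the sequence by $\eta_{-t}=\eta_t$ and $\eta_0=2/(1+\sqrt{1+jp})$. By (5) and then (4),

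$$\sum_{t\in\mathbb Z}\eta_te^{\mathrm it\omega}=\frac2{jp}\Big(\sqrt{1+jp}-\operatorname{Re}W(e^{\mathrm i\omega})\Big)\ge0 .$$

In particular, $|\eta_t|\le\eta_0<1$. The convolution of this function with itself is nonnegative and has Fourier coefficients $\eta_t^2$; this is Schur's product theorem for sequences. Hence $\operatorname{Re}H\ge-\eta_0^2/2$ on the unit circle, and so on the closed disc by the minimum principle. If $0\le\gamma<2/\eta_0^2$, then (8) has no solution in the closed disc. ∎

### D. Proof of Theorem 2(i)

The equilibrium equation is $(\rho/c)\sin^2s=jp(j)$, where $s=\sqrt{cp(j)}$. By (7), $s$ increases continuously to infinity as $j\downarrow0$, while the right side tends to zero. For large $\ell$, the left side is smaller than the right side at $s=\ell\pi$ and larger at $s=\ell\pi+\pi/2$. So there is an equilibrium $P^{(\ell)}$ with $s$ between these values.

Along these equilibria, $j\to0$, so $\sin s\to0$ and $s-\ell\pi\to0$. By (2) and (7),

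$$(\rho/c)\,s\,|\sin s|\to\sqrt{\rho D},\qquad \gamma\to\sqrt{\rho D}\in(0,2).$$

Theorem 1 gives stability for large $\ell$. The stated asymptotics follow from $p-N_\ell=(s-\ell\pi)(s+\ell\pi)/c$ and $[G]_1=(\rho/c)\,s\sin s/(1+jp)$. ∎

### E. Proof of Theorem 2(ii)

An equilibrium with $j=0$ solves $P=FPF^T+Q$. By controllability, this requires $F$ to be Schur, so there is at most one such equilibrium. The others correspond to zeros of the analytic function $j-J(p(j))$, which is positive for $j>\rho$. These zeros can accumulate only at $0$. If $D=0$, then $S$ is bounded and (6) extends $p(j)$ analytically across $0$. There are then only finitely many equilibria.

Now let $\rho D>4$, and suppose that there are Lyapunov stable equilibria with $j_n\downarrow0$. Pass to a subsequence along which each $\eta_t$ converges to some $\eta_t^*$ and $\gamma_n\to\gamma_*\in[-\infty,\infty]$. Since $|\eta_t|\le1$, the functions $H_n$ converge locally uniformly in the open disc to $H_*(z)=\sum_{t\ge1}(\eta_t^*)^2z^t$.

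We show below that $|\gamma_*|>2$, that $H_*$ is nonconstant, and that $H_*$ takes the value $-1/\gamma_*$ in the open disc, where $1/\infty=0$. Hurwitz's theorem then gives a solution of (8) with $|z|<1$ for all large $n$. This solution is nonzero because $H_n(0)=0$. The derivative of $\Psi$ thus has an eigenvalue of modulus greater than one, contradicting Lyapunov stability.

*Case 1: $F$ has an eigenvalue $\zeta$ with $|\zeta|>1$.* By (6), $j_np_n$ decreases strictly to a positive limit, so $s_n\to\infty$. By (2), $\sin^2s_n$ decreases to a limit in $(0,1)$, and hence $|\gamma_*|=\infty$. Also $W(1/\zeta)=0$, so (5) gives

$$\sum_{t\ge1}\eta_t\zeta^{-t}=1/(j_np_n)\ge c/\rho .$$

By dominated convergence, some $\eta_t^*$ is nonzero. Thus $H_*$ is nonconstant, and $H_*(0)=0$ is the required value.

*Case 2: $F$ has spectral radius one.* By (2) and (7), $|\gamma_*|=\sqrt{\rho D}>2$. Let $\Pi_j$ be the symmetric probability measure on the circle with density $\log(1+jS)/(2\pi\Lambda(j))$. Pass to a subsequence with a weak limit $\Pi$. Since $\Lambda(j)/j\to\infty$, the measure $\Pi$ is supported on the finitely many poles of $S$.

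The rational function $W$ has no zeros in the open disc, and $W(0)=1$. Taking Fourier coefficients of the logarithm of (4) gives

$$\log W(z)=-\Lambda(j)\sum_{t\ge1}\widehat\Pi_j(t)z^t .$$

Since $\Lambda\to0$ and $\Lambda/(jp)\to1$, comparison with (5) gives $\eta_t^*=\widehat\Pi(t)$. Write $\Pi*\Pi=\sum_i\lambda_i\delta_{z_i}$, a finite convex combination with $|z_i|=1$. Then

$$1+2H_*(z)=\sum_i\lambda_i\,\frac{1+z_iz}{1-z_iz}.$$

The right side is a nonconstant rational function, so it takes the positive value $1-2/\gamma_*$ somewhere on the Riemann sphere. Wherever it is finite on $|z|\ge1$, including at infinity, its real part is nonpositive. The value is therefore taken in the open disc. ∎

## Appendix III: Proofs of Theorem 3 and Proposition 1

Write $P=\begin{bmatrix}p&m^T\\m&M\end{bmatrix}$, partition $Q$ likewise, and let $\beta=pJ(p)/(1+pJ(p))\in[0,1)$. The measurement update gives $m^+=(1-\beta)m$ and $M^+=M-\beta mm^T/p$. With primes denoting the next iterate,

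$$
\begin{aligned}
p'&=p-\beta p+2b^Tm^++b^TM^+b+Q_{11},\\
m'&=A(m^++M^+b)+Q_{21},\\
M'&=AM^+A^T+Q_{22}.
\end{aligned} \tag{9}
$$

### A. Proof of Theorem 3(i)

We have $0\preceq M^+\preceq M$, and $m^+$ is a multiple of $m$ by a number in $(0,1]$. Use a Euclidean norm in which $A$ is a strict contraction. By (9), first $M$ and then $m$ enter, and remain in, balls that do not depend on the orbit. From then on, $p'\le p-\beta p+C$ for a fixed constant $C>0$.

Let $\ell\pi$ be the multiple of $\pi$ nearest to $s$, with $N_0=0$. Then $|\sin s|\ge2|s-\ell\pi|/\pi$ and $c|p-N_\ell|\le3s|s-\ell\pi|$. Consequently,

$$\beta p=\frac{\rho s^2\sin^2s}{c^2(1+pJ(p))}\ge c_0(p-N_\ell)^2,\qquad c_0=\frac{4\rho}{9\pi^2(1+\rho/c)} .$$

Take any $U_0>0$ with $c_0U_0^2\ge C+1$, and put $U=U_0+C$. We always have $p'\le p+C$, and $p'\le p-1$ when $p$ is at distance at least $U_0$ from every $N_\ell$.

The spacing of the levels tends to infinity. So, for large $\ell$, the intervals of length $C$ whose right endpoints are $N_\ell\pm U$ lie at distance at least $U_0$ from all levels. Each of the inequalities $p\le N_\ell-U$ and $p\le N_\ell+U$ therefore persists once it holds. Between consecutive windows $[N_\ell-U,N_\ell+U]$, the variance decreases by at least one per step. Every orbit thus settles in one window or below $N_{\ell_0}-U$. ∎

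### B. The limiting map

Put $u=p-N_\ell$. Uniformly for bounded complex $u$,

$$s\sin s=(-1)^\ell cu/2+O(\ell^{-2}),\qquad \beta=O(\ell^{-2}),\qquad \beta p=\rho u^2/4+O(\ell^{-2}). \tag{10}$$

By Cauchy's estimate, the errors have the same order after differentiation.

Let $(m_\infty,M_\infty)$ be the fixed point of the last two lines of (9) with $\beta=0$. Controllability gives $M_\infty\succ0$. A matrix $P$ with these blocks satisfies $FPF^T+Q=P+\tilde De_1e_1^T$, where $\tilde D=2b^Tm_\infty+b^TM_\infty b+Q_{11}$. Since $F^T\chi=\chi$ and $[\chi]_1=1$, multiplying by $\chi^T$ and $\chi$ gives $\tilde D=D$.

Introduce

$$\xi=\tfrac12-\tfrac{\rho u}4,\qquad \Delta=(m-m_\infty,\,M-M_\infty),\qquad \Gamma=\tfrac{\rho D-1}4=\tfrac\mu2\big(\tfrac\mu2-1\big).$$

In these coordinates, (9) becomes

$$\xi'=\xi^2-\Gamma+l(\Delta)+O(\ell^{-2}),\qquad \Delta'=B\Delta+O(\ell^{-2}), \tag{11}$$

with errors in the $C^1$ norm on bounded sets. Here $l$ is a fixed linear functional. The map $B$ is block triangular, with diagonal blocks $A$ and $M\mapsto AMA^T$, so it is invertible and Schur. Choose a norm with $\|B\|<1$.

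The substitution $\xi=\mu(\frac12-x)$ conjugates $\xi\mapsto\xi^2-\Gamma$ to the logistic map. We take $U$ large enough that the window contains a neighborhood of $|\xi|\le\mu/2$, and we enlarge $\ell_0$ as needed.

### C. Proof of Theorem 3(ii)

Here $1<\mu<4$, so $\Gamma<\mu/2$. For $L$ slightly below $\mu/2$, we have $-\Gamma>-L$ and $L^2-\Gamma<L$. Thus $\xi\mapsto\xi^2-\Gamma$ maps $[-L,L]$ into its interior. By (11), the set $\{|\xi|\le L,\ \|\Delta\|\le\varepsilon\}$ is forward invariant for small $\varepsilon$ and all large $\ell$. For such $\varepsilon$ and $\ell$, its elements are positive definite.

A hyperbolic attracting cycle of the logistic map gives one for the limit of (11), with $\Delta=0$. Such cycles persist under $C^1$-small perturbations. ∎

### D. Proof of Theorem 3(iii)

For the unperturbed logistic map with $\mu>4$, expansion on the invariant set is classical, as is the idea of proving it by a change of metric (see [15]). We need a version that survives the perturbation in (11).

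Now $\Gamma>\mu/2>2$. Choose $\mu/2<L_1<L_2<L<\Gamma$. Each of these three numbers satisfies $x^2-\Gamma>x$. The set

$$\mathcal K=\{\xi:|\xi^2-\Gamma|\le L_2\}$$

therefore consists of two disjoint closed intervals inside $(-L_2,L_2)$.

*Localization.* Along an orbit trapped at level $\ell$, (11) eventually gives $\|\Delta\|=O(\ell^{-2})$ and $\xi'=\xi^2-\Gamma+O(\ell^{-2})$, with constants independent of the orbit. If $|\xi|\ge L_1$ after that time and $\ell$ is large, then $|\xi|$ grows by a fixed amount at every step, contradicting trapping. So $|\xi|<L_1$ at all late times. Applying this also to $\xi'$, the orbit eventually stays in

$$\mathcal V=\mathcal K\times\{\|\Delta\|\le\varepsilon\},$$

for any fixed $\varepsilon>0$ and all large $\ell$.

*Expansion.* Put $\varphi=\arcsin(\xi/L)$. For the map $\xi'=\xi^2-\Gamma$ on $\mathcal K$,

$$\Big(\frac{d\varphi'}{d\varphi}\Big)^2=4\cdot\frac{\Gamma+\xi'}{L+\xi'}\cdot\frac{L^2-\Gamma-\xi'}{L-\xi'}>4 .$$

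By compactness and (11), there are $\delta,C_1>0$ such that, for small $\varepsilon$ and large $\ell$, the full map satisfies on $\mathcal V$

$$|\partial_\varphi\varphi'|\ge2+2\delta,\qquad \|\partial_\Delta\varphi'\|\le C_1,\qquad \|\partial_\varphi\Delta'\|\le\delta/C_1,\qquad \|\partial_\Delta\Delta'\|\le1 .$$

Take two points in the same component of $\mathcal V$ with $\|\Delta_1-\Delta_2\|\le(\delta/C_1)|\varphi_1-\varphi_2|$. By the mean value theorem, $|\varphi_1'-\varphi_2'|\ge(2+\delta)|\varphi_1-\varphi_2|$, and the images again satisfy the assumed inequality.

Let $Z$ be the compact set of points whose orbits never leave $\mathcal V$. In a slice $\Delta=\text{const}$, group the points of $Z$ by the components visited in the first $n$ steps. This gives at most $2^n$ sets, each of $\varphi$-diameter at most $\pi(2+\delta)^{-n}$. Each slice has measure zero, so $Z$ is null by Fubini's theorem.

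*Preimages.* The map $\Psi$ is real analytic on the connected cone $P\succ0$. Its Jacobian determinant is not identically zero, since by (11) it tends to $2\xi\det B$. So $\Psi$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The initial covariances trapped at level $\ell$ lie in the null set $\bigcup_n\Psi^{-n}(Z)$. The bound $\bar\sigma$ follows from (i) and the eventual bounds on $m$ and $M$. ∎

### E. Proof of Proposition 1

Keep the meanings of $p,m,M,u$ and $\Delta$. With the phase second, (3) holds with $s_1=m\sqrt{c/M}$ and $s_2=\sqrt{c(p-m^2/M)}$. Consider the set

$$\|\Delta\|\le\varepsilon,\qquad \sqrt{D/\rho}\le u\le3\sqrt{D/\rho},$$

where $\varepsilon$ is small enough that $M\ge M_\infty/2$.

The message component of $\sqrt Pq$ is $O(1)$, and $\|q\|^2\le2/c$. By (10), for $\ell$ large depending on $\rho$, the phase component is

$$(s_1\sin s_1+s_2\sin s_2)/c=(-1)^\ell u/2+O(1).$$

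These constants are independent of $\rho\le1$. For small $\rho$, this gives the sign of the gain. From (3) and the time update,

$$u'=u-\rho u^2/4+D+O(\varepsilon+\sqrt\rho),\qquad \Delta'=B\Delta+O(\sqrt\rho).$$

For small $\rho$, the map $u\mapsto u-\rho u^2/4+D$ is increasing on the interval above. It moves the endpoints inward by $3D/4$ and $5D/4$. Choosing first $\varepsilon$ and then $\rho$ small makes the set forward invariant. ∎

## Appendix IV: Proof of Theorem 4

### A. The second scaling parameter

Let $p,s,j$ belong to $P^{(\ell)}$. Since $s=\ell\pi+o(1)$, we have $|\operatorname{sinc}s|=o(1/\ell)$. For large $\ell$, the intermediate value theorem gives

$$\tilde s\in\big((\ell+1)\pi,(\ell+\tfrac32)\pi\big)\quad\text{with}\quad\operatorname{sinc}\tilde s=-\operatorname{sinc}s .$$

Then $\sin\tilde s\to0$, so $\tilde s=(\ell+1)\pi+o(1)$. Put $\kappa_\ell=\tilde s^2/p-n_x$. Since $n_x+\kappa_\ell=c(\tilde s/s)^2$, this has the stated expansion.

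Replacing $\kappa$ by $\kappa_\ell$ leaves $J(p)$ unchanged and reverses the sign of $G(P^{(\ell)})$. Hence $P^{(\ell)}$ remains an equilibrium. By (2), its new value of $\gamma$ is $\sqrt{\rho jp^2}\,|\cos\tilde s|-jp$, which tends to $\sqrt{\rho D}\in(0,2)$. Theorem 1 gives stability.

### B. Proof of (i)

Run both filters with the same states and noises. Start the second at $\hat x_0\pm\pi e_1$, choosing the sign that keeps its phase in $[-\pi,\pi]$. By C4, its initial condition has the correct joint law.

Shifting the predicted phase by $\pi$ reverses $\tau_k$. The gain is also reversed, so the two corrections in (1) coincide. Since $Fe_1=e_1$, induction shows that the estimates differ by $\pm\pi e_1$ at all times. By C3, the observed actions coincide, and hence so do the defender's estimates $\vartheta_k$. Taking expectations in

$$|e^{\mathrm i\vartheta_k}-e^{\mathrm i\hat\theta_k}|^2+|e^{\mathrm i\vartheta_k}+e^{\mathrm i\hat\theta_k}|^2=4$$

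proves (i).

### C. Proof of (ii)

Here $F=1$ and $Q=D$. For large $\ell$, the gain is $(-1)^\ell G_0$, where $G_0$ lies in a fixed compact subinterval of $(0,2)$ around $\sqrt{\rho D}$. All estimates below are uniform on this interval.

By Lemma 1, $\psi_k=\hat\theta_{k-1}-\theta_k-\ell\pi$ is, modulo $2\pi$, the Markov chain

$$\psi_{k+1}=T(\psi_k)+\sigma Z_k,\qquad T(\psi)=\psi-G_0\sin\psi .$$

The $Z_k$ are independent standard normal variables, and $\sigma^2=D+G_0^2/\rho=O(D)$. The transition density on the circle is bounded below, so the law of $\psi_k$ converges to a unique stationary law. Since $\hat\theta_k-\vartheta_k=\psi_{k+1}+w_k$, it suffices to show that this law concentrates at $0$ as $\sigma\to0$.

We have $|T(\psi)|<|\psi|$ for $0<|\psi|<\pi$. Fix $\delta\in(0,\pi/2)$, and choose $\delta_1\in(\delta,2\delta)$ with $\max_{|\psi|\le\delta_1}|T(\psi)|<\delta$. Take a smooth, even, $2\pi$-periodic function $V$ that vanishes on $[0,\delta]$, decreases strictly on $[\delta,\pi]$, and has $V''(\pi)>0$. Consider the drift

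$$\mathcal D(\psi)=\mathbb E\,V(T(\psi)+\sigma Z_1)-V(\psi).$$

For $|\psi|\le\delta_1$, we have $V(\psi)\le0$, and a Gaussian tail bound gives $\mathcal D(\psi)\ge-o(\sigma^2)$. For $\delta_1\le|\psi|\le\pi$,

$$\mathcal D(\psi)=V(T(\psi))-V(\psi)+\tfrac12\sigma^2V''(T(\psi))+O(\sigma^3).$$

The difference $V(T(\psi))-V(\psi)$ is nonnegative here and vanishes only at $\pm\pi$. Near those points, $V''(T(\psi))$ is bounded below by a positive constant. Thus $\mathcal D\ge c_1\sigma^2$ on this range, for some $c_1>0$ and all small $\sigma$.

The stationary mean of $\mathcal D$ is zero. The stationary probability of $|\psi|\ge\delta_1$ is therefore $o(1)$. Since $\delta$ was arbitrary, (ii) follows. ∎

## References

[1] V. Krishnamurthy and M. Rangaswamy, "How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

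[2] S. J. Julier and J. K. Uhlmann, "Unscented filtering and nonlinear estimation," *Proc. IEEE*, vol. 92, 2004.

[3] H. Singh, K. V. Mishra and A. Chattopadhyay, "Counter-adversarial learning with inverse unscented Kalman filter," *IEEE Conf. Decision and Control*, 2023; arXiv:2210.00359.

[4] H. Singh, K. V. Mishra and A. Chattopadhyay, "Inverse unscented Kalman filter," arXiv:2304.01698.

[5] H. Singh, "Inverse stochastic filtering for inverse cognition in counter-adversarial systems," arXiv:2609.05915.

[6] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[7] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[8] K. Xiong, H. Y. Zhang and C. W. Chan, "Performance evaluation of UKF-based nonlinear filtering," *Automatica*, vol. 42, 2006.

[9] T. Karvonen, S. Bonnabel, E. Moulines and S. Särkkä, "On stability of a class of filters for non-linear stochastic systems," arXiv:1809.05667.

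[10] D. F. Crouse, "Cubature/unscented/sigma point Kalman filtering with angular measurement models," *Int. Conf. Information Fusion*, 2015.

[11] G. Kurz, I. Gilitschenski and U. D. Hanebeck, "Recursive Bayesian filtering in circular state spaces," arXiv:1501.05151.

[12] G. M. Bernstein, M. A. Lieberman and A. J. Lichtenberg, "Nonlinear dynamics of a digital phase locked loop," *IEEE Trans. Commun.*, vol. 37, 1989.

[13] R. M. May, "Simple mathematical models with very complicated dynamics," *Nature*, vol. 261, 1976.

[14] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[15] R. L. Kraft, "Chaos, Cantor sets, and hyperbolicity for the logistic maps," *Amer. Math. Monthly*, vol. 106, 1999.
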